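# AsyncFedDR: Near-Optimal Asynchronous Federated Learning on Lipschitz Analytic Losses by Euclidean Distance based Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous server must decide how much a gradient computed at an outdated model is still worth. Wang et al. proposed basing this decision on the Euclidean distance that the global model has moved. We give a distance based rule that is optimal among all algorithms, up to logarithmic factors. We assume stochastic gradients with second moment at most $G^2$, an arrival schedule independent of the sampled data, and a loss that is analytic at scale $\ell$, in the sense of a bound on the iterated Laplacians of its gradient. Logistic and sigmoid regression with bounded features have constant $\ell$ in every dimension.

Our server perturbs each model it sends out and multiplies each returned gradient by a signed scalar computed from Euclidean distances. With $\tau$ concurrent jobs and initial gap $\Delta$, it finds an $\varepsilon$-stationary point of a non-convex loss after
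$$\tilde O\Big(\frac{\Delta}{\ell\varepsilon}\Big(\tau+\frac{G^2}{\varepsilon^2}\Big)\Big)$$
gradients, for small $\varepsilon$. The cost of delay is thus of order $\tau/\varepsilon$, against $\tau/\varepsilon^2$ for losses that are only smooth. We prove a matching lower bound for all randomized algorithms, on every schedule of polynomial length. For convex losses on a bounded domain, the cost of delay depends only polylogarithmically on $\varepsilon$. When $\tau\ge\varepsilon^{-2}$, every zero-respecting method, including AsyncFedED with any number of local epochs, is polynomially slower in the worst case in both settings.

## 1 Introduction

In asynchronous federated learning (AFL), the server updates the global model while clients are still computing. Slow devices no longer block training, but a gradient usually arrives after the model it was computed at has been replaced. Most aggregation rules discount such a gradient according to its delay [2, 3].

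Wang, Yang, He, Shi and Chen [1] argued that delay is the wrong measure, since a late update can still be useful if the model has moved little. Their method, AsyncFedED, sets the weight of an update from the Euclidean distance between the stale and the current model. This raises two questions. Can a distance based weight give a better convergence rate than the known delay based rules? If so, how far may the model move before a stale gradient loses its value?

**Limitations.** The existing theory leaves little room for such a gain.

- **Stale gradients are trusted only in a tiny ball.** For an $L$-smooth loss and target accuracy $\varepsilon$, a stale gradient stands in for a fresh one within distance about $\varepsilon/L$ [4]. This leads to $L\Delta/\varepsilon^2$ consecutive round trips between server and clients. Rules that look only at delays attain this number, and it is optimal under smoothness alone [7, 8].
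- **Extra smoothness has removed few round trips.** With Lipschitz higher derivatives, the best dimension-free gradient methods still take about $\varepsilon^{-5/3}$ consecutive steps [14, 15, 16].

**Main works and contributions.** We use distance to correct a stale gradient. For the losses considered here, the correction works up to a distance that depends only logarithmically on $\varepsilon$. The results assume bounded second moments and analyticity at scale $\ell$ (Section 5.1). Except in Corollary 3, the schedule is independent of the sampled data.

- **An aggregation scheme.** AsyncFedDR finds an $\varepsilon$-stationary point in $\tilde O(1+\Delta/(\ell\varepsilon))$ round trips of $\tilde O(G^2/\varepsilon^2)$ gradients each. It uses no timestamps, and the bound has no explicit dependence on the dimension (Theorem 1, Corollary 1).
- **A matching lower bound.** For small $\varepsilon$ and every schedule of polynomial length, no algorithm using one stochastic gradient per job improves on this by more than logarithmic factors (Theorem 2, Corollary 2).
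- **Convex losses.** On a domain of diameter $D$ with $\tau$ concurrent jobs, $\tilde O(G^2D^2/\varepsilon^2+\tau(1+D/\ell))$ gradients suffice (Theorem 3).
- **A separation from existing rules.** Zero-respecting methods need $\Omega(\varepsilon^{-8/7})$ round trips in the non-convex case and $\Omega(\varepsilon^{-2/5})$ in the convex case, even with unlimited local epochs (Theorem 4). On the same classes, our method needs $\tilde O(\varepsilon^{-1})$ and polylogarithmically many, when each round trip carries $\varepsilon^{-2}$ gradients.

Section 2 reviews earlier work, Section 3 fixes the model, and Section 4 gives the algorithm. Section 5 states the results and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Works

**Stale gradients.** Delay-adaptive asynchronous SGD is analyzed in [5, 6, 10]. Optimal time complexities for smooth losses are established in [7, 8], and [9] attains them asynchronously for heterogeneous data. With $\tau$ equally fast workers and variance $\sigma^2$, the optimal number of gradients is of order $L\Delta\varepsilon^{-2}(\tau+\sigma^2/\varepsilon^2)$. Picky SGD [4], which predates [1], discards gradients by a distance test. Delay compensation [11] applies an approximate first-order Taylor correction. Variance reduction under delays is studied in [28].

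**Reweighted gradient queries.** The closest technique is the ReSQue estimator of Carmon et al. [13], which builds on Bubeck et al. [12]. It reweights a Gaussian query by a density ratio to estimate the gradient of a smoothed convex function at nearby points. We take from [13] this ratio and the observation that it is stable in the evaluation point. There, the smoothing bias forces a radius proportional to $\varepsilon/\sqrt d$. We cancel the bias to logarithmic order by Richardson extrapolation, a classical device whose use with smoothing is discussed in [22].

Our outer iterations are also known: recursive momentum [19] with normalized steps [17], and anytime averaging [21]. Density ratios were combined with recursive momentum for policy gradients in [20].

**Higher-order smoothness.** Sequential stochastic methods need $O(\varepsilon^{-7/2})$ gradients with a Lipschitz Hessian [17], and $\tilde O(\varepsilon^{-3-1/q})$ with a Lipschitz $q$-th derivative [18]. A lower bound of order $\varepsilon^{-3}$ under higher-order smoothness is given in [25]. The exponent 3 in our total gradient count is therefore expected. What is new is that these gradients can be collected in about $1/\varepsilon$ round trips.

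**Lower bounds.** We use the chain constructions of [23], the randomly revealed links of [24], the dependency graphs of [26], and the splitting of a chain between two clients from [27]. Parallel lower bounds for stationary points appear in [29]. Chains that defeat randomized algorithms are usually hidden by a random rotation in high dimension, which gives no dimension-free control of iterated Laplacians. Our construction hides each link in a sign pattern of logarithmic length.

## 3 Problem Formulation

There are $m$ clients with possibly different losses $f_i$, and the global loss is
$$F(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\mathbb R^d .$$
In a *job*, the server sends out a point $y$ and later receives one stochastic gradient $g(y;\xi)$. The sample $\xi$ consists of a uniformly random client and a mini-batch of that client. Samples of different jobs are independent.

**Schedules.** Number the jobs $t=1,\dots,T$ in order of arrival. Job $t$ is sent out after $s(t)<t$ arrivals have been processed. The map $s$ is the *schedule*. It is arbitrary, but fixed independently of the samples and of the server's randomness.

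An *algorithm* chooses the point of job $t$ from its random seed and the replies $1,\dots,s(t)$. It chooses its output $\hat x$ from the seed and all replies. The goal is $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$.

A schedule has *concurrency at most $\tau$* if $|\{t:s(t)\le u<t\}|\le\tau$ for every $u$. An example is the *constant-delay schedule* $s(t)=\max\{0,t-\tau\}$.

**Rounds.** We count round trips as follows, in the spirit of [7, 8, 10]. Fix an integer $B\ge1$ and put $t_0=0$. Let $t_{k+1}$ be the first arrival by which $B$ jobs with $s(t)\ge t_k$ have arrived. The arrivals in $(t_k,t_{k+1}]$ form a *$B$-round*, and these $B$ jobs are its *fresh* jobs. Let $\mathcal R_B$ be the number of complete $B$-rounds. Rounds are used only in the analysis.

## 4 Euclidean Distance based Reweighting

The method has an order $p\ge1$ and a radius $\rho>0$. Define
$$c_j=\frac{2(-1)^{j-1}(p!)^2}{(p-j)!\,(p+j)!}\quad(1\le j\le p),\qquad A=\sum_{j=1}^p|c_j| .$$

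**Perturbed dispatch.** The global model at the moment a job is sent out is called its *anchor* $a$. The server draws a level $j$ with probability $|c_j|/A$, draws $z\sim\mathcal N(0,I_d)$, and sends
$$y=a+j\rho z. \tag{1}$$

**Staleness.** If the job returns when the global model is $x$, its staleness is $\gamma=\|x-a\|/\rho$. It is accepted if and only if $\gamma\le1/2$, however long it took.

**Adaptive weight.** The weight of the job at a model $x$ is
$$w(x)=(-1)^{j-1}A\,\exp\Big(\frac{\|y-a\|^2-\|y-x\|^2}{2j^2\rho^2}\Big). \tag{2}$$
The exponential moves the center of the Gaussian from $a$ to $x$, so the mean of $w(x)g$ does not depend on the anchor. The alternating signs cancel the leading terms of the error caused by the perturbation.

> **Algorithm 1: AsyncFedDR at the server**
>
> **Input:** $x_0$, $p$, $\rho$, and integers $B,R\ge1$. Set $n=1$, $x_1=x_0$, $v_0=0$ and $\eta=\rho/(2B)$.
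>
> **When a job is sent out:** record $a=x_n$ and send the point (1).
>
> **When a gradient $g$ arrives:** discard it if $\|x_n-a\|>\rho/2$. Otherwise:
>
> 1. Put $\beta_n=1/\min\{n,B\}$ and
> $$v_n=(1-\beta_n)v_{n-1}+\big[w(x_n)-(1-\beta_n)w(x_{n-1})\big]\,g .$$
> 2. If $n\ge B$ and $v_n\ne0$, set $x_{n+1}=x_n-\eta v_n/\|v_n\|$. Otherwise set $x_{n+1}=x_n$.
> 3. Increase $n$ by one.
>
> **Output:** $\hat x$, drawn uniformly from $x_B,\dots,x_{(R+1)B-1}$.

A client only evaluates a stochastic gradient at the point it receives. For each job in flight, the server keeps the anchor and the seed of the perturbation.

## 5 Theoretical Analysis

### 5.1 Preliminaries

Let $\mathcal L=\sum_k\partial_k^2$ be the Laplacian, applied to vector fields coordinatewise.

**Assumption 1** (Bounded second moment). *For all $y\in\mathbb R^d$, $\mathbb E\,g(y;\xi)=\nabla F(y)$ and $\mathbb E\|g(y;\xi)\|^2\le G^2$.*

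**Assumption 2** (Bounded gap). *$F(x_0)-\inf F\le\Delta$.*

**Assumption 3** (Analyticity at scale $\ell$). *$F\in C^\infty$, and for some $M\ge G$,*
$$\|\mathcal L^p\nabla F(x)\|\le M\,\frac{(2p)!}{\ell^{2p}}\qquad\text{for all }x\in\mathbb R^d,\ p\ge1 .$$

Assumption 3 concerns only the global loss, and $M$ enters the bounds only through its logarithm. The notations $\tilde O$ and $\tilde\Theta$ hide logarithmic factors, including this one.

**Proposition 1** (A sufficient condition). *Suppose every sample loss has the form $\psi(Qx)$, where the matrix $Q$ has at most $k$ rows, each of norm at most 1. Both $\psi$ and $Q$ may depend on the sample. Suppose $u\mapsto Q^\top\nabla\psi(u)$ extends holomorphically, with norm at most $G$, to $\{u:\max_j|\operatorname{Im}u_j|<\ell\}$. Then Assumptions 1 and 3 hold with $M=kG$.*

*Proof.* See Appendix A.1.

For features of norm at most 1, this covers the following models in every dimension and for every distribution of data across clients.

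| Model | $G$ | $M$ | $\ell$ |
|---|---|---|---|
| Logistic regression | $1$ | $1$ | $\pi/2$ |
| Sigmoid regression, squared loss, labels in $[0,1]$ | $2$ | $2$ | $\pi/2$ |
| Two-layer tanh network of width $k$, fixed output weights of $\ell_1$-norm at most 1, half squared loss, labels in $[-1,1]$ | $4$ | $4k$ | $\pi/4$ |

These values follow from two facts. The sigmoid and one minus the sigmoid have modulus at most 1 for $|\operatorname{Im}u|<\pi/2$, and $|\tanh u|\le1$ for $|\operatorname{Im}u|\le\pi/4$.

### 5.2 Theoretical Results

**Theorem 1** (Convergence result). *Let Assumptions 1 and 2 hold, let $F\in C^{2p+1}$, and suppose that*
$$b:=p!\,(\rho^2/2)^p\,\sup_x\|\mathcal L^p\nabla F(x)\|<\infty .$$
*On every schedule with $\mathcal R_B\ge R+1$, Algorithm 1 satisfies*
$$\mathbb E\|\nabla F(\hat x)\|\le\frac{2\Delta}{\rho R}+\frac{20\sqrt p\,G}{\sqrt B}+2b .$$

**Corollary 1** (Analytic losses). *Let Assumptions 1–3 hold and $\varepsilon\le G$. Choose*
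$$p=\Big\lceil\log_2\frac{8M}\varepsilon\Big\rceil,\qquad \rho=\frac{\ell}{2p^{3/2}},\qquad B=\Big\lceil\frac{1600\,pG^2}{\varepsilon^2}\Big\rceil,\qquad R=\Big\lceil\frac{16p^{3/2}\Delta}{\ell\varepsilon}\Big\rceil .$$
*Then $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ whenever $\mathcal R_B\ge R+1$. With concurrency at most $\tau$, $(R+1)(B+\tau)$ jobs suffice.*

*Proof.* Both statements are proved in Appendix A.2.

**Theorem 2** (Lower bound on every schedule). *Fix $G,\ell,\Delta,\varepsilon>0$ with $\Delta\ge\ell\varepsilon$, a schedule with $T$ jobs, and an integer $W\ge32\ln(20T\Delta/(\ell\varepsilon))$. Put $B_-=\lceil G^2/(2600W^3\varepsilon^2)\rceil$. Suppose that*
$$\varepsilon\le\frac{G^2\ell}{1000\,W^3\Delta}\qquad\text{and}\qquad \mathcal R_{B_-}+1\le\frac{\Delta}{320\,W^2\ell\varepsilon}. \tag{3}$$
*Then for every randomized algorithm, even one that knows the schedule, there is an instance satisfying Assumptions 1–3 with $M=G$ on which $\mathbb E\|\nabla F(\hat x)\|>\varepsilon$. Its dimension is at most $\Delta/(\ell\varepsilon)$.*

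*Proof.* See Appendix A.3.

**Corollary 2** (Optimal complexity). *Fix $G\le M$, $\ell$, $\Delta$ and $C>0$, and put $B^*=\lceil G^2/\varepsilon^2\rceil$. For all sufficiently small $\varepsilon$, the following hold on the class given by Assumptions 1–3, with unrestricted dimension. The constants $c_1,c_2>0$ depend only on $C$.*

*(i) On any schedule with at most $\varepsilon^{-C}$ jobs, accuracy $\varepsilon$ can be guaranteed if*
$$\mathcal R_{B^*}\ge c_1\frac{\Delta}{\ell\varepsilon}\ln^{5/2}\frac1\varepsilon,\qquad\text{and only if}\qquad \mathcal R_{B^*}\ge c_2\frac{\Delta}{\ell\varepsilon}\ln^{-5}\frac1\varepsilon .$$

*(ii) For $\tau\le\varepsilon^{-C}$, the minimax number of jobs over schedules of concurrency at most $\tau$ is*
$$\tilde\Theta\Big(\frac{\Delta}{\ell\varepsilon}\Big(\tau+\frac{G^2}{\varepsilon^2}\Big)\Big).$$

*Proof.* See Appendix A.4.

For convex losses we keep the dispatch, the acceptance test and the weight, and change only the update. Let $\mathcal X\ni x_0$ be a closed convex set of diameter $D$, with Euclidean projection $\Pi_{\mathcal X}$. Start from $u_1=x_1=x_0$, and replace steps 1 and 2 by
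$$u_{n+1}=\Pi_{\mathcal X}\big(u_n-\lambda\,w(x_n)g\big),\qquad x_{n+1}=(1-\alpha)x_n+\alpha u_{n+1}. \tag{4}$$
The perturbed points (1) may lie outside $\mathcal X$.

**Theorem 3** (Convex losses). *Let $F$ be convex, let Assumptions 1 and 3 hold, and let $\varepsilon\le GD$. Choose*
$$p=\Big\lceil\log_2\frac{3MD}{\varepsilon}\Big\rceil,\quad \rho=\frac{\ell}{2p^{3/2}},\quad \alpha=\frac{\varepsilon^2}{225\,pG^2D^2},\quad \lambda=\frac{D\sqrt\alpha}{5\sqrt p\,G},\quad N=\Big\lceil\frac1\alpha\ln\frac{3GD}{\varepsilon}\Big\rceil .$$
*Consider any schedule of concurrency at most $\tau$ whose number of jobs is at least*
$$2N+\tau\Big(1+8p^{3/2}\frac D\ell\ln\frac{3GD}\varepsilon\Big).$$
*Then the iteration (4) reaches $x_N$, and $\mathbb E F(x_N)-\min_{\mathcal X}F\le\varepsilon$.*

*Proof.* See Appendix A.5.

To compare with existing methods, allow a job to evaluate any number of gradients of its client's loss. Call a method *zero-respecting* if it starts at the origin and its query points and output are nonzero only in coordinates where some available gradient was nonzero. The gradients available in job $t$ are those of jobs $1,\dots,s(t)$ and those computed earlier in job $t$. All gradients are available for the output.

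When started at the origin, AsyncFedED, FedAsync, FedBuff, Picky SGD and the methods of [5–9] are zero-respecting, for any weights, momenta and numbers of local epochs.

**Theorem 4** (Separation). *There is an absolute constant $c>0$ such that, for every schedule, there are two instances with the following properties. Each has two clients with exact local gradients, and satisfies Assumptions 1–3 with $G=M=\Delta=1$ and $\ell=1/3$.*

*(i) On the first, every zero-respecting method has $\|\nabla F(\hat x)\|\ge c\,\mathcal R_1^{-7/8}$.*

*(ii) The second is convex and has a minimizer in the unit ball. On it, every zero-respecting method has $F(\hat x)-\min F\ge c\,\mathcal R_1^{-5/2}$.*

*Proof.* See Appendix A.6.

On the constant-delay schedule with $\tau\ge\varepsilon^{-2}$, the numbers of jobs needed on these classes compare as follows.

| | Zero-respecting methods | AsyncFedDR |
|---|---|---|
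| Non-convex | $\Omega(\tau\varepsilon^{-8/7})$ | $\tilde O(\tau\varepsilon^{-1})$ |
| Convex | $\Omega(\tau\varepsilon^{-2/5})$ | $\tilde O(\tau)$ |

The last result lets the speed of a client be tied to its data.

**Corollary 3** (Heterogeneous data and speeds). *Suppose client $i$ needs a known time $h_i$ per stochastic gradient, and communication is instantaneous. Suppose its gradients are unbiased for $\nabla f_i$, with second moment at most $G^2$. Let $F$ satisfy Assumptions 2 and 3, and let $\varepsilon\le G$. Then a batched version of Algorithm 1 attains $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ in expected time*
$$\tilde O\Big(\Big(1+\frac{\Delta}{\ell\varepsilon}\Big)\Big(h_{\max}+\bar h\,\frac{G^2}{m\varepsilon^2}\Big)\Big),\qquad h_{\max}=\max_i h_i,\quad \bar h=\frac1m\sum_i h_i .$$

*Proof.* See Appendix A.7.

### 5.3 Discussions

**Effect of the radius.** While the gradient norm exceeds $\varepsilon$, a descent path has length at most about $\Delta/\varepsilon$. If a stale gradient stays useful within distance $\rho$, this path costs $\Delta/(\rho\varepsilon)$ round trips. The classical radius $\varepsilon/L$ gives the factor $L\Delta/\varepsilon^2$ in the optimal bounds of [7, 9]. Reweighting enlarges the radius to $\ell$ up to logarithms, and Theorem 2 shows that the resulting count is essentially the best possible.

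**Finite smoothness.** Theorem 1 needs only one iterated Laplacian. If $\|\mathcal L^p\nabla F\|\le M_p$ for a fixed $p$, it gives $O(1+\Delta M_p^{1/(2p)}\varepsilon^{-1-1/(2p)})$ rounds of size $O(G^2/\varepsilon^2)$, with constants depending on $p$. If the derivative of order $2p+1$ has operator norm at most $L_{2p}$, one may take $M_p=d^pL_{2p}$, which costs a factor $\sqrt d$. We do not claim that these finite-order bounds are tight.

**Scope.** Assumption 3 is a real restriction in high dimension. If $\nabla F$ is only known to be holomorphic and bounded on a Euclidean tube of radius $r$, Lemma 1 gives just $\ell=r/\sqrt d$. The tuning uses $G$, $M$, $\ell$ and $\Delta$, and the constants have not been optimized. We report no experiments.

## 6 Conclusions

For Lipschitz losses that are analytic at scale $\ell$, a scalar computed from Euclidean distances makes a perturbed stale gradient almost as useful as a fresh one, until the model has moved by nearly $\ell$. For small $\varepsilon$, the resulting method is optimal up to logarithmic factors on every data-independent schedule of polynomial length. Under large concurrency it is polynomially faster in the worst case than all zero-respecting methods. Two questions remain open: the optimal rate under finitely many Laplacian bounds, and whether local epochs can lower the number of round trips further.

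## Appendix A. Proof details

Let $z\sim\mathcal N(0,I_d)$ and $P_th(x)=\mathbb E\,h(x+\sqrt t\,z)$. Put
$$\Phi=\sum_{j=1}^pc_j\,P_{j^2\rho^2}\nabla F,\qquad S=5\sqrt p\,G .$$
For a random vector $Z$, write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Assumption 1 implies $\|\nabla F\|\le G$.

### A.1 Auxiliary lemmas

**Lemma 1.** *Let $h(x)=\Psi(Qx)$, where $Q$ has at most $k$ rows, each of norm at most 1. Let $\Psi$ be scalar or vector valued, holomorphic, and of norm at most $M_0$ on $\{\max_j|\operatorname{Im}u_j|<\ell\}$. Then $\|\mathcal L^ph\|\le kM_0(2p)!/\ell^{2p}$ on $\mathbb R^d$.*

*Proof.* The polynomial identity $\mathbb E\langle z,v\rangle^{2p}=(2p-1)!!\,\|v\|^{2p}$ gives
$$(2p-1)!!\;\mathcal L^ph(x)=\mathbb E\,\frac{d^{2p}}{d\theta^{2p}}h(x+\theta z)\Big|_{\theta=0}.$$
The map $\theta\mapsto\Psi(Qx+\theta Qz)$ is holomorphic for $|\theta|<\ell/\|Qz\|_\infty$. By Cauchy's estimate, the derivative has norm at most $M_0(2p)!\,\|Qz\|_\infty^{2p}/\ell^{2p}$. Finally,
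$$\mathbb E\|Qz\|_\infty^{2p}\le\sum_j\mathbb E(Qz)_j^{2p}\le k(2p-1)!!. \qquad\square$$

*Proof of Proposition 1.* Every sample gradient has norm at most $G$. By Cauchy's estimates, its derivatives of each order are bounded uniformly in the sample and in $x$, so differentiation commutes with expectation. This gives Assumption 1. Applying Lemma 1 to each sample gradient and averaging gives Assumption 3. $\square$

**Lemma 2** (Reweighting). *Let Assumption 1 hold. Fix an anchor $a$, draw $y$ by (1), and let $g=g(y;\xi)$. Then $\mathbb E[w(x)g]=\Phi(x)$ for every $x$. If $x$ and $x'$ are within distance $\rho$ of $a$, then*
$$\|w(x)g\|_{L^2}\le S,\qquad \|(w(x)-w(x'))g\|_{L^2}\le\frac S\rho\|x-x'\| .$$
*In particular, $\Phi$ is $(S/\rho)$-Lipschitz.*

*Proof.* Given $j$, the exponential in (2) is the density of $\mathcal N(x,j^2\rho^2I)$ with respect to $\mathcal N(a,j^2\rho^2I)$. Also $(|c_j|/A)(-1)^{j-1}A=c_j$. This proves the formula for the mean.

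Since $|c_j|=2\binom{2p}{p+j}/\binom{2p}{p}$, we have $A\le4^p/\binom{2p}p\le2\sqrt p$. Fix $j$ and put $u=(x-a)/(j\rho)$, so that $\|u\|\le1$. The exponential equals $E(u)=\exp(\langle z,u\rangle-\|u\|^2/2)$. Completing the square gives
$$\mathbb E\,E(u)^2=e^{\|u\|^2}\le e,\qquad \mathbb E\langle\nabla E(u),v\rangle^2=e^{\|u\|^2}\big(\|v\|^2+\langle u,v\rangle^2\big)\le2e\|v\|^2 .$$
Integrating along a segment in the unit ball gives $\mathbb E(E(u)-E(u'))^2\le2e\|u-u'\|^2$. Both bounds now follow from $\mathbb E[\|g\|^2\mid j,z]\le G^2$ and $2eA^2G^2\le S^2$.

Taking $a=x$ and using Jensen's inequality gives the Lipschitz bound for $\|x-x'\|\le\rho$. Subdividing a segment extends it to all pairs. $\square$

**Lemma 3** (Extrapolation). *If $\nabla F$ is bounded and $F\in C^{2p+1}$, then $\|\Phi-\nabla F\|\le b$ everywhere, with $b$ as in Theorem 1. Under Assumption 3 and with $\rho=\ell/(2p^{3/2})$, we have $b\le M2^{-p}$.*

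*Proof.* Fix $x$ and a unit vector $v$, and put $\varphi(t)=\langle v,P_t\nabla F(x)\rangle$. This function is continuous on $[0,\infty)$ and smooth on $(0,\infty)$. The Gaussian kernel solves the heat equation $\partial_t=\frac12\mathcal L$. It is a Schwartz function, and $\nabla F$ and $\mathcal L^p\nabla F$ are bounded, so $\mathcal L^p$ can be moved from the kernel onto $\nabla F$. Hence
$$\varphi^{(p)}(t)=2^{-p}\langle v,P_t\mathcal L^p\nabla F(x)\rangle .$$

Interpolate $\varphi$ at the nodes $j^2\rho^2$, $1\le j\le p$. The Lagrange coefficients for evaluation at $0$ are
$$\prod_{k\ne j}\frac{k^2}{(k-j)(k+j)}=\frac{(p!)^2/j^2}{(-1)^{j-1}(j-1)!\,(p-j)!\cdot\frac{(p+j)!}{2j\cdot j!}}=c_j .$$
The interpolation remainder formula gives
$$\Big|\varphi(0)-\sum_jc_j\varphi(j^2\rho^2)\Big|\le\frac{\sup|\varphi^{(p)}|}{p!}\,(p!)^2\rho^{2p}\le b .$$
Under Assumption 3, the bounds $p!\le p^p$ and $(2p)!\le(4p^2)^p$ give $b\le M(2p^3\rho^2/\ell^2)^p=M2^{-p}$. $\square$

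**Lemma 4** (Counting rounds).

*(a) If $c$ is a positive integer and $B'\le cB$, then $\mathcal R_{B'}\ge\lfloor\mathcal R_B/c\rfloor$.*

*(b) If the concurrency is at most $\tau$, then $\mathcal R_B\ge\lfloor T/(B+\tau)\rfloor$.*

*(c) On the constant-delay schedule, $\mathcal R_B\le1+T/(B+\tau-1)$.*

*Proof.* (a) Let $t'_k$ be the endpoints of the $B'$-rounds. At least $cB$ jobs with $s(t)\ge t_{ck}$ arrive by $t_{c(k+1)}$. Induction gives $t'_k\le t_{ck}$.

(b) At most $\tau$ jobs satisfy $s(t)<t_k<t$, so a round contains at most $B+\tau$ arrivals.

(c) For $k\ge1$, the condition $s(t)\ge t_k$ means $t\ge t_k+\tau$. Thus $t_{k+1}=t_k+\tau+B-1$. $\square$

**Lemma 5** (Accepted jobs). *Suppose each accepted job moves the global model by at most $\kappa$, where $(B-1)\kappa\le\rho/2$. Then every $B$-round contains at least $B$ accepted jobs. Moreover, conditionally on all earlier arrivals, the variables $(j,z,\xi)$ of the $n$-th accepted job have their original distribution.*

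*Proof.* Suppose a round contains fewer than $B$ acceptances. Then the model travels at most $\rho/2$ between the dispatch and the arrival of any of its fresh jobs. All $B$ fresh jobs are therefore accepted, a contradiction.

The triples $\omega_t=(j_t,z_t,\xi_t)$ are independent and identically distributed. The iterates before arrival $t$ and the anchor of job $t$ are functions of $\omega_1,\dots,\omega_{t-1}$. So is the event that job $t$ is the $n$-th accepted job, because the test does not involve $\omega_t$. The second claim follows. $\square$

### A.2 Proof of Theorem 1 and Corollary 1

By Lemma 5 with $\kappa=\eta$, at least $(R+1)B$ jobs are accepted. For the $n$-th of them, both $x_n$ and $x_{n-1}$ are within $\rho/2+\eta\le\rho$ of its anchor. Lemma 2 therefore applies conditionally on the earlier arrivals. Write $\mathbb E_n$ for this conditional expectation, and put $e_n=v_n-\Phi(x_n)$.

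**Tracking error.** We have $x_0=\dots=x_B$, and $v_B$ is the average of $B$ conditionally unbiased estimates of $\Phi(x_0)$. Hence $\mathbb E\|e_B\|^2\le S^2/B$.

For $n>B$, put $\beta=1/B$ and
$$Z_n=\beta\,w(x_n)g+(1-\beta)\big(w(x_n)-w(x_{n-1})\big)g .$$
Then $v_n=(1-\beta)v_{n-1}+Z_n$ and $\mathbb E_nZ_n=\Phi(x_n)-(1-\beta)\Phi(x_{n-1})$. Consequently
$$e_n=(1-\beta)e_{n-1}+(Z_n-\mathbb E_nZ_n).$$
By Lemma 2, $(\mathbb E_n\|Z_n\|^2)^{1/2}\le\beta S+S\eta/\rho=3S/(2B)$. Therefore
$$\mathbb E\|e_n\|^2\le\Big(1-\frac1B\Big)\mathbb E\|e_{n-1}\|^2+\frac{9S^2}{4B^2}.$$
By induction, $\mathbb E\|e_n\|^2\le9S^2/(4B)$ for all $n\ge B$.

**Descent.** Let $n\ge B$ and $h=x_{n+1}-x_n$. We have $\|h\|\le\eta$ and $\langle v_n,h\rangle=-\eta\|v_n\|$, also when $v_n=0$. Integrating $\nabla F$ along the step and using Lemmas 2 and 3,
$$F(x_{n+1})-F(x_n)\le\langle\Phi(x_n),h\rangle+\eta b+\frac{S\eta^2}{2\rho}.$$
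Furthermore,
$$\langle\Phi(x_n),h\rangle\le-\eta\|v_n\|+\eta\|e_n\|\le-\eta\|\nabla F(x_n)\|+\eta b+2\eta\|e_n\| .$$
Sum over $n=B,\dots,(R+1)B-1$, take expectations, and divide by $RB\eta=R\rho/2$. This gives
$$\mathbb E\|\nabla F(\hat x)\|\le\frac{2\Delta}{\rho R}+2b+\frac{3S}{\sqrt B}+\frac S{4B}.$$
The last two terms add up to at most $4S/\sqrt B$, which proves Theorem 1.

With the parameters of Corollary 1, Lemma 3 gives $b\le\varepsilon/8$. The three terms of Theorem 1 are then at most $\varepsilon/4$, $\varepsilon/2$ and $\varepsilon/4$. The count of jobs follows from Lemma 4(b). $\square$

### A.3 Proof of Theorem 2

Put $N=\lfloor\Delta/(32W^2\ell\varepsilon)\rfloor$. The conditions (3) give
$$N\ge10(\mathcal R_{B_-}+1),\qquad 150\,\varepsilon W^{5/2}\sqrt N\le G. \tag{5}$$
For the second inequality, note that $150^2\varepsilon^2W^5N\le704\,\varepsilon W^3\Delta/\ell$.

**The loss.** Let $d=NW$, and index the coordinates by a block $k\le N$ and a position $i\le W$. Draw independent uniform signs $\sigma_{k,i}$. Put $\mu_0=1$ and
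$$\mu_k(u)=\frac1W\sum_{i=1}^W\sigma_{k,i}\tanh u_{k,i},\qquad \Gamma(\mu)=\frac1{1+e^{-W(\mu-1/2)}} .$$
Define
$$h_0(u)=\sum_{k,i}\ln\cosh u_{k,i},\qquad h_k(u)=-4W\,\Gamma(\mu_{k-1}(u))\,\big(1+\mu_k(u)\big)\quad(1\le k\le N),$$
and $h_{N+1}=0$. Let $f=\sum_{k=0}^Nh_k$. All clients have the loss
$$F(x)=4W\ell\varepsilon\,f(u),\qquad u=\frac{x}{2W\ell},$$
so that $\nabla F(x)=2\varepsilon\nabla f(u)$. The initial point is $x_0=0$.

Writing $\theta=\sigma_{k,i}\tanh u_{k,i}$, we have
$$\sigma_{k,i}\,\partial_{k,i}f=\theta-4(1-\theta^2)\big[\Gamma(\mu_{k-1})+\Gamma'(\mu_k)(1+\mu_{k+1})\big], \tag{6}$$
where the last product is absent for $k=N$.

**Large gradients.** Suppose $\mu_N(u)<1/2$, and let $k$ be the first index with $\mu_k(u)<1/2$. Then $\Gamma(\mu_{k-1})\ge1/2$, and some position of block $k$ has $\theta<1/2$. At that position, (6) is at most $\theta-2(1-\theta^2)$, which is at most $-1$ on $[-1,1/2]$. Thus
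$$\mu_N(u)<\tfrac12\quad\Longrightarrow\quad\|\nabla F(x)\|\ge2\varepsilon. \tag{7}$$

**Assumption 2.** We have $f(0)\le0$ and $f\ge-8WN$. The gap of $F$ is therefore at most $32W^2\ell\varepsilon N\le\Delta$.

**Assumption 3.** Let $x$ be complex, with all imaginary parts smaller than $\ell$ in modulus. Then $|\operatorname{Im}u_{k,i}|<1/(2W)$. For real $r$ and $|v|\le\pi/4$,
$$|\tanh(r+\mathrm iv)|\le1,\qquad|\operatorname{Im}\tanh(r+\mathrm iv)|=\frac{|\sin2v|}{\cosh2r+\cos2v}\le|\tan v|\le2|v| .$$
Hence $|\operatorname{Im}(W\mu_k)|\le1$, and $e^{-W(\mu_k-1/2)}$ has positive real part. It follows that $|\Gamma|\le1$, $|1-\Gamma|\le1$ and $|\Gamma'|=W|\Gamma(1-\Gamma)|\le W$.

By (6), each $\partial_{k,i}F$ is holomorphic on this region, with modulus at most $2\varepsilon(1+8+16W)\le50\varepsilon W$. It depends on at most $3W$ coordinates. Apply Lemma 1 to each of the $NW$ partial derivatives and use (5):
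$$\|\mathcal L^p\nabla F\|\le\sqrt{NW}\cdot3W\cdot50\varepsilon W\,\frac{(2p)!}{\ell^{2p}}\le G\,\frac{(2p)!}{\ell^{2p}} .$$

**The stochastic gradient.** Let
$$J(u)=\max\{0\le k\le N:\mu_k(u)>1/4\}.$$
Let $\chi$ and $\chi'$ be independent Bernoulli variables with means $q=1/B_-$ and $q'=N^2e^{-W/2}$. The choice of $W$ gives $e^{-W/32}\le1/(20TN)$, so $q'\le1/(10T)$. With $J=J(u)$, define
$$g(x;\chi,\chi')=2\varepsilon\Big[\sum_{k=0}^{J}\nabla h_k(u)+\frac\chi q\nabla h_{J+1}(u)+\frac{\chi'}{q'}\sum_{k=J+2}^N\nabla h_k(u)\Big]. \tag{8}$$
This is unbiased. We bound its three parts.

- Each coordinate of the first sum is at most $1+4+8W\le13W$ in modulus. Its norm is thus at most $13W^{3/2}\sqrt N$.
- For $k\ge1$, the inequality $\Gamma'\le W\Gamma$ gives $\|\nabla h_k\|\le9W^{3/2}\,\Gamma(\mu_{k-1})$. The second part has $L^2$ norm at most $9W^{3/2}\sqrt{B_-}$.
- For $k\ge J+2$ we have $\mu_{k-1}\le1/4$, so $\Gamma(\mu_{k-1})\le e^{-W/4}$. The third part has $L^2$ norm at most $9W^{3/2}Ne^{-W/4}/\sqrt{q'}=9W^{3/2}$.

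By (5), $G^2/(2600W^3\varepsilon^2)\ge1$, and so $B_-\le G^2/(1300W^3\varepsilon^2)$. Therefore
$$\|g\|_{L^2}\le44\,\varepsilon W^{3/2}\sqrt N+18\,\varepsilon W^{3/2}\sqrt{B_-}\le\frac G2+\frac G2 ,$$
and Assumption 1 holds.

**Depth of the schedule.** Let $\chi_t,\chi'_t$ be the coins of job $t$. Treat the output as a query with index $T+1$ and $s(T+1)=T$. Define recursively
$$K_t=\max_{r\le s(t)}D_r,\qquad D_t=K_t+\chi_t ,$$
where an empty maximum is $0$. These numbers do not depend on the signs.

Consider a $B_-$-round, or the incomplete round at the end, and let $Z$ be the maximum of $D_r$ before it. A job of this round that is not fresh has $D_t\le Z+1$. By induction along the arrivals, every job of the round has $D_t$ at most $Z+1$ plus the number of fresh jobs of the round so far with $\chi=1$.

There are at most $\mathcal R_{B_-}+1$ such rounds, each with at most $B_-$ fresh jobs. Hence $\mathbb E K_{T+1}\le2(\mathcal R_{B_-}+1)$. By (5) and Markov's inequality,
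$$\Pr(K_{T+1}\ge N)\le\tfrac15 . \tag{9}$$

**Unrevealed signs cannot be guessed.** Run the algorithm a second time with the same seed and coins. In this auxiliary run, answer job $t$ by (8) with two changes: omit the third part, and replace $J$ by
$$\max\{0\le k\le\min(K_t,N):\mu_k(u)>1/4\}.$$
Condition on the seed and the coins. By induction on $t$, query $t$ of the auxiliary run depends only on the signs in blocks $k\le K_t$. Its reply depends only on the signs in blocks $k\le D_t$.

For $k>K_t$, the query is thus independent of the signs in block $k$. By Hoeffding's inequality, it has $\mu_k>1/4$ with probability at most $e^{-W/32}$. The probability that this happens for some $t\le T+1$ and some $k>K_t$ is at most $(T+1)Ne^{-W/32}\le1/10$. The probability that some $\chi'_t$ equals 1 is also at most $1/10$.

Outside these two events, the auxiliary replies are the true replies, so the two runs coincide by induction. If also $K_{T+1}<N$, the output has $\mu_N\le1/4$. By (7) and (9), $\|\nabla F(\hat x)\|\ge2\varepsilon$ with probability at least $3/5$.

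The expected gradient norm, averaged over the signs, is at least $6\varepsilon/5$. Some fixed choice of signs therefore gives the required instance. $\square$

### A.4 Proof of Corollary 2

(i) The round size of Corollary 1 satisfies $B\le1600pB^*$. By Lemma 4(a), the condition $\mathcal R_{B^*}\ge1600p(R+1)$ is sufficient. For small $\varepsilon$ we have $p\le2\log_2(1/\varepsilon)$, which gives the first claim.

For the second claim, take $W=\lceil32(C+2)\ln(1/\varepsilon)\rceil$. For small $\varepsilon$, this $W$ is admissible in Theorem 2 and the first condition in (3) holds. If accuracy $\varepsilon$ can be guaranteed, the second condition must fail:
$$\mathcal R_{B_-}>\frac{\Delta}{320W^2\ell\varepsilon}-1 .$$
Since $B^*\le2600W^3B_-$, Lemma 4(a) gives $\mathcal R_{B^*}\ge\lfloor\mathcal R_{B_-}/(2600W^3)\rfloor$, and the claim follows.

(ii) The upper bound is Corollary 1. For the lower bound, use the constant-delay schedule. If $T>\varepsilon^{-C-4}$, the bound already holds for small $\varepsilon$. Otherwise apply (i) with $C+4$ in place of $C$, together with Lemma 4(c) and $B^*+\tau-1\ge(B^*+\tau)/2$. $\square$

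### A.5 Proof of Theorem 3

**Number of jobs.** Each accepted job moves $x_n$ by at most $\alpha D$. Put
$$B=\min\{N,\lceil\rho/(2\alpha D)\rceil\}.$$
By Lemmas 5 and 4(b), the first $\lceil N/B\rceil(B+\tau)$ arrivals include $N$ accepted jobs. We have $\lceil N/B\rceil B\le2N$. Since $\alpha N\le2\ln(3GD/\varepsilon)$, we also have
$$\Big\lceil\frac NB\Big\rceil\le1+\frac{2\alpha DN}\rho\le1+8p^{3/2}\frac D\ell\ln\frac{3GD}\varepsilon .$$

**Accuracy.** Let $x^*$ minimize $F$ on $\mathcal X$, and put $\delta_n=F(x_n)-F(x^*)$. For $n\ge1$ we have $x_n=(1-\alpha)x_{n-1}+\alpha u_n$. Comparing $x_n$ with $(1-\alpha)x_{n-1}+\alpha x^*$ and using convexity twice gives
$$\delta_n\le(1-\alpha)\delta_{n-1}+\alpha\langle\nabla F(x_n),u_n-x^*\rangle .$$
Put $\pi_n=\alpha(1-\alpha)^{N-n}$, so that $\sum_{n=1}^N\pi_n\le1$. Let $\hat g_n=w(x_n)g$ be the $n$-th accepted reweighted gradient. By Lemmas 2, 3 and 5, and since $\delta_0\le GD$,
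$$\mathbb E\delta_N\le e^{-\alpha N}GD+bD+\mathbb E\sum_{n=1}^N\pi_n\langle\hat g_n,u_n-x^*\rangle .$$
The projection step gives
$$\langle\hat g_n,u_n-x^*\rangle\le\frac{\|u_n-x^*\|^2-\|u_{n+1}-x^*\|^2}{2\lambda}+\frac\lambda2\|\hat g_n\|^2 .$$
The weights $\pi_n$ increase to $\pi_N=\alpha$. Summation by parts bounds the expected sum by
$$\frac{\alpha D^2}{2\lambda}+\frac{\lambda S^2}2=DS\sqrt\alpha=\frac\varepsilon3 .$$
The choice of $N$ gives $e^{-\alpha N}GD\le\varepsilon/3$. The choice of $p$ and Lemma 3 give $bD\le\varepsilon/3$. $\square$

### A.6 Proof of Theorem 4

The construction is a Lipschitz analytic variant of the chain in [23, Part II]. For $u\in\mathbb R^N$, a constant $u_0$ and $\nu\in[0,1]$, put
$$f(u)=\sum_{j=1}^N\ln\cosh(u_{j-1}-u_j)+\nu\sum_{j=1}^NU(u_j),\qquad U(v)=\int_0^v\tanh^2(r)\tanh(r-4)\,dr .$$
Let $F=10^{-3}N^{-1/2}f$. Call the $j$-th term of the first sum *link $j$*. Client 1 holds twice the odd links and client 2 holds twice the even links. Both hold the second sum, and both losses are scaled by $10^{-3}N^{-1/2}$. Their average is $F$.

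Before scaling, each partial derivative of a client loss is at most 3 in modulus, so Assumption 1 holds with $G=1$. Each $\partial_jf$ depends on at most three coordinates. It is holomorphic with modulus at most 3 when all imaginary parts are below $\pi/8$ in modulus. Lemma 1 then gives Assumption 3 with $M=1$ and $\ell=1/3<\pi/8$.

**Support of the output.** Let $V_j$ be the span of the first $j$ coordinates. Since $U'(0)=0$, the gradient of the client that holds link $j+1$ maps $V_{j+1}$ into $V_{j+1}$. The gradient of the other client maps $V_j$ into $V_j$. A job that starts with all available gradients in $V_j$ therefore produces only gradients in $V_{j+1}$, however many it computes.

Let $t_k$ be the endpoints of the $1$-rounds, with $t_{\mathcal R_1+1}:=T+1$. We have $t_1=1$, and for $k\ge1$ every job $t<t_{k+1}$ has $s(t)<t_k$. By induction, all gradients of jobs $t<t_{k+1}$ lie in $V_k$. Thus $\hat x\in V_{\mathcal R_1}$, and its last coordinate vanishes whenever $N>\mathcal R_1$.

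**Part (ii).** Take $N=\mathcal R_1+1$, $\nu=0$ and $u_0=N^{-1/2}$. Then $F$ is convex and $F(0)\le1$. Its minimum, $0$, is attained at the unit vector whose entries all equal $N^{-1/2}$. If $u_N=0$, Jensen's inequality gives
$$f(u)\ge N\ln\cosh(N^{-3/2})\ge\frac1{3N^2}.$$
Hence $F(\hat x)\ge N^{-5/2}/3000$.

**Part (i).** Let $n$ be the smallest multiple of 5 with $n\ge20$ and $n^4>\mathcal R_1$. Take $N=n^4=O(\mathcal R_1)$, $\nu=200/n^2$ and $u_0=3$. Since $U\ge-4$,
$$f(0)-\inf f\le3+4\nu N\le803\sqrt N ,$$
so Assumption 2 holds with $\Delta=1$. It remains to show that $u_N=0$ implies $\|\nabla f(u)\|>n^{-3/2}$. This gives $\|\nabla F(\hat x)\|\ge10^{-3}N^{-7/8}$.

Suppose instead that $u_N=0$ and $\|\nabla f(u)\|\le n^{-3/2}$. Extend $u$ and $\nabla f(u)$ by zeros beyond index $N$, and put $r_j=\tanh(u_{j-1}-u_j)$. For all $j\ge1$,
$$r_{j+1}=r_j-\nu U'(u_j)+\partial_jf(u).$$
Let $k\ge0$ be the last index with $u_k\ge3$, so that $r_{k+1}>0$. For $j>k$ we have $U'(u_j)\le0$. If also $|u_j|\ge1$, then $U'(u_j)\le-\tanh^3(1)\le-2/5$. By Cauchy–Schwarz, for $j>k$ and $0\le l\le n$,
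$$r_{j+l}\ge r_j+\frac{80}{n^2}\,\big|\{j\le i<j+l:|u_i|\ge1\}\big|-\frac1n . \tag{10}$$
Let $P=\max_{j>k}r_j$, attained at $j^*$.

*Case $P>9/n$.* By (10), $r_{j^*+l}>8/n$ for $0\le l\le n$. The values $u_{j^*},\dots,u_{j^*+n-1}$ then decrease by more than $8/n$ at each step. At most $n/4+1\le n/2$ of them lie in $(-1,1)$. Now (10) gives $r_{j^*+n}\ge P+39/n$, which contradicts the definition of $P$.

*Case $P\le9/n$.* For $j>k$ we have $u_{j-1}-u_j\le\operatorname{artanh}(9/n)\le10/n$, because $n\ge20$. Hence $u_{k+l}\ge1$ for $1\le l\le n/5$. Now (10) with $j=k+1$ and $l=n/5$ gives $r_{k+1+n/5}\ge15/n>P$, again a contradiction. $\square$

### A.7 Proof of Corollary 3

Put $H=\sum_i1/h_i$. Assign each job independently to client $i$ with probability $\pi_i=1/(Hh_i)$, and divide the returned gradient by $m\pi_i$. The result is unbiased for $\nabla F$. Its second moment is at most
$$G'^2=\frac{G^2}{m^2}\sum_i\frac1{\pi_i}=\frac{G^2H\bar h}m .$$
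Take $p$, $\rho$ and $R$ from Corollary 1, and put $B=\lceil1600\,pG'^2/\varepsilon^2\rceil$.

Send out $B$ jobs, wait for all of them, and process them in the order in which they were created. Repeat this $R+1$ times. The resulting schedule is $s(t)=B\lfloor(t-1)/B\rfloor$. It does not depend on the assignments and has $\mathcal R_B=R+1$. Theorem 1, with $G'$ in place of $G$, gives the accuracy.

Let $n_i$ be the number of jobs of client $i$ in one batch. It is binomial with mean $B\pi_i$, so
$$\mathbb E\,e^{n_i-2B\pi_i}\le e^{(e-3)B\pi_i}\le1 .$$
By Jensen's inequality, $\mathbb E\max_i(n_i-2B\pi_i)_+\le\ln(m+1)$. The expected duration of a batch is therefore
$$\mathbb E\max_ih_in_i\le\frac{2B}H+h_{\max}\ln(m+1)\le\frac{3200\,p\,G^2\bar h}{m\varepsilon^2}+h_{\max}\big(2+\ln(m+1)\big),$$
where we used $1/H\le h_{\max}$. Multiplying by $R+1$ completes the proof. $\square$
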